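# Exact Range of Validity of the Two Gaussian Approximations to the SNR of the Regularized Tyler MVDR under Strong Sidelobe Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two Gaussian approximations are known for the signal-to-noise ratio (SNR) of the minimum variance distortionless response (MVDR) beamformer built from the regularized Tyler estimator (RTE) with $n$ compound-Gaussian observations of size $N$. One was derived for fixed $N$, the other for $n$ proportional to $N$. This paper determines how far each can be extended. We let $N\to\infty$, with a fixed regularization parameter $\rho$ and a fixed number of strong interferers whose subspace carries a nonzero fraction $o(1/N)$ of the optimal SNR. The sample size need only exceed $(1-\rho)N$ by a fixed factor. We find an explicit $n_*$ such that the random matrix approximation is valid if and only if $n/n_*\to0$, and the classical one if and only if $n/n_*\to\infty$. For a uniform linear array with fixed angles and powers, $n_*$ is of order $N^5$, unless all the interferers approach nulls of the beampattern. At $n=n_*$ both approximations fail, with Kolmogorov–Smirnov error tending to $2\Phi(\sqrt{1-\rho}/2)-1$, where $\Phi$ is the standard normal distribution function. A corrected centering gives one central limit theorem (CLT) over the whole range of $n$.

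## I. Introduction

An adaptive MVDR beamformer is computed from an estimated covariance matrix, so its output SNR is random. For Gaussian noise and the sample covariance matrix, the law of this SNR was found by Reed, Mallett and Brennan [2]. With diagonal loading, its large-array limit was obtained in [3] and its fluctuations in [4]. In impulsive noise the RTE [5] is a natural replacement. It was analyzed for $n$ proportional to $N$ in [6], [7], and for fixed $N$ in [8].

From these results, Elkhalil, Kammoun, Al-Naffouri and Alouini [1] derived two CLTs for the SNR, in the *large-$(N,n)$* and *large-$n$* regimes. They asked which is more accurate, and compared them by simulation for $N=4$ and $n\le100$. A similar numerical comparison for quadratic forms appears in [8]. To our knowledge, no theorem locates the boundary between the two. Later work gives concentration bounds for Tyler's estimator [9] and fixed-$N$ minimax bounds on the mean SNR loss [10], which do not address this question.

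Classical results on growing dimension [11] would suggest a boundary at $n\asymp N^2$. We show that, under strong sidelobe interference, it lies much further out. For a linear array with fixed angles and powers, the large-$(N,n)$ CLT extends from $n\asymp N$ to all $n=o(N^5)$. Away from the nulls of the beampattern, it extends no further, and the large-$n$ CLT fails unless $n\gg N^5$.

Each approximation omits one bias. Measured in standard deviations, the two biases have product $1-\rho$ near the boundary, so they cannot both be small there. We also prove a CLT that accounts for both. Our proof does not use the CLTs of [4], [7]. Those assume a covariance of bounded norm, whereas here the interferer eigenvalues diverge.

Section II recalls the model and the two approximations. Section III states the results, and Section IV evaluates them. The proofs are in the appendices.

*Notations:* $(\cdot)^*$ is the Hermitian transpose. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We write $x\sim y$ for $x=(1+o(1))y$. Throughout,
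$$\beta=1-\rho,\qquad m=\beta N,\qquad c=N/n.$$

## II. Robust MVDR Filtering and Its Two Approximations

### A. The Beamformer Based on the RTE

The training data are $\mathbf x_i=\sqrt{\tau_i}\,\boldsymbol\Sigma^{1/2}\mathbf w_i$, $1\le i\le n$. The $\mathbf w_i$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors, and the textures $\tau_i>0$ are arbitrary. The model of [1] is
$$\boldsymbol\Sigma=\sigma_0^2\mathbf I+\sum_{j=1}^q\sigma_j^2\,\mathbf a(\theta_j)\mathbf a(\theta_j)^*,\qquad [\mathbf a(\theta)]_l=e^{2\pi\jmath(l-1)\theta}.\tag{1}$$
For $\beta c<1$, the RTE is almost surely the unique positive definite solution of
$$\widehat{\mathbf C}=\frac mn\sum_{i=1}^n\frac{\mathbf x_i\mathbf x_i^*}{\mathbf x_i^*\widehat{\mathbf C}^{-1}\mathbf x_i}+\rho\mathbf I$$
(see [5]). For a source with steering vector $\mathbf s_0$, the achieved and optimal SNRs are
$$\widehat{\rm SNR}=\frac{(\mathbf s_0^*\widehat{\mathbf C}^{-1}\mathbf s_0)^2}{\mathbf s_0^*\widehat{\mathbf C}^{-1}\boldsymbol\Sigma\widehat{\mathbf C}^{-1}\mathbf s_0},\qquad {\rm SNR}_{\rm opt}=\mathbf s_0^*\boldsymbol\Sigma^{-1}\mathbf s_0.\tag{2}$$

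### B. The Large-$n$ Approximation

By [8], the equation $\boldsymbol\Sigma_0=m\,\mathbb E[\mathbf x\mathbf x^*/\mathbf x^*\boldsymbol\Sigma_0^{-1}\mathbf x]+\rho\mathbf I$ has a unique positive definite solution. Let ${\rm SNR}_0$ be the first expression in (2) with $\boldsymbol\Sigma_0$ in place of $\widehat{\mathbf C}$. By [1, Theorem 2], for fixed $N$, $\sqrt n(\widehat{\rm SNR}-{\rm SNR}_0)$ has a centered Gaussian limit. As in [1], we call its variance $\sigma_n^2$, although it does not depend on $n$.

### C. The Large-$(N,n)$ Approximation

Let $\mathbf P=\boldsymbol\Sigma(\boldsymbol\Sigma+t\mathbf I)^{-1}$, where $t>0$ solves $\operatorname{tr}\mathbf P=m$. Put
$$\mathbf v=\frac{\boldsymbol\Sigma^{-1/2}\mathbf s_0}{\|\boldsymbol\Sigma^{-1/2}\mathbf s_0\|},\qquad \mu_j=\mathbf v^*\mathbf P^j\mathbf v,\qquad \pi_j=\frac1n\operatorname{tr}\mathbf P^j .$$
In the notation of [1], $t=\rho\gamma_N/\beta$ and $1/(1+\delta)=1-\beta c$. The centering and variance of [1, Theorem 1], taken from [4, Theorem 1], then read
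$$\overline{\rm SNR}={\rm SNR}_{\rm opt}(1-\pi_2)\frac{\mu_1^2}{\mu_2},\qquad \sigma_{N,n}^2={\rm SNR}_{\rm opt}^2\frac{\mu_1^4}{\mu_2^2}\,\mathcal V,$$
$$\mathcal V=\pi_4+\pi_2^2+\frac{2(\pi_3^2-2\pi_2\pi_3+\pi_2^3)}{1-\pi_2}+4(1-\pi_2)\mathcal S+4(\pi_3-\pi_2)\mathcal T,\tag{3}$$
$$\mathcal S=\frac{\mu_2^2}{\mu_1^2}-\frac{2\mu_3}{\mu_1}+\frac12\Big(\frac{\mu_4}{\mu_2}+\frac{\mu_3^2}{\mu_2^2}\Big),\qquad \mathcal T=\frac{\mu_3}{\mu_2}-\frac{\mu_2}{\mu_1}.$$

The two statistics compared in [1] are
$$Q_{N,n}=\frac{\sqrt n(\widehat{\rm SNR}-\overline{\rm SNR})}{\sigma_{N,n}},\qquad Q_n=\frac{\sqrt n(\widehat{\rm SNR}-{\rm SNR}_0)}{\sigma_n}.$$
We denote by $\mathcal D_{N,n}$ and $\mathcal D_n$ the Kolmogorov–Smirnov (KS) distances from their laws to $\mathcal N(0,1)$.

## III. Asymptotic Behaviour of the SNR Between the Two Regimes

We allow any $\boldsymbol\Sigma$ for which $\boldsymbol\Sigma-\sigma_0^2\mathbf I$ is positive semidefinite of rank $q$. Let $\boldsymbol\Pi$ be the orthogonal projector onto its range, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\boldsymbol\Sigma/\sigma_0^2$. The fraction of the optimal SNR carried by the interference subspace is
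$$\ell=\|\boldsymbol\Pi\mathbf v\|^2=\frac{\mathbf s_0^*\boldsymbol\Pi\boldsymbol\Sigma^{-1}\mathbf s_0}{\mathbf s_0^*\boldsymbol\Sigma^{-1}\mathbf s_0}.$$

**Assumption 1.** The numbers $\rho,\varepsilon_0\in(0,1)$ and $q\ge1$ are fixed. As $N\to\infty$, $\lambda_q\to\infty$ and $N\ell\to0$. The sample size $n=n(N)$ is *admissible*, meaning that $\beta c\le1-\varepsilon_0$.

No upper bound is placed on $n$. Since the results hold along every admissible sequence, they are uniform over admissible $n$. Define
$$k=1-\beta^2c,\qquad L=\frac{\rho^2\ell}{\beta^2},\qquad V=\frac{c\beta^4[(1-\beta c)^2+c\rho^2]}{k}.$$
Then $\rho\le k\le1$ and $V\asymp c$.

### A. A CLT for All Admissible Sample Sizes

**Theorem 1.** *Under Assumption 1, $\sigma_{N,n}^2\sim{\rm SNR}_{\rm opt}^2(V+2L)$ and*
$$\sigma_{N,n}^{-1}\sqrt n\,\Big(\widehat{\rm SNR}-\big(1-(1-\rho)^2\tfrac Nn\big){\rm SNR}_0\Big)\xrightarrow{d}\mathcal N(0,1).$$

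*Proof.* See Appendix A.

### B. Exact Range of Each Approximation

When $\ell>0$, let
$$n_*=\frac{(1-\rho)^5N^2}{2\rho^2\ell}.$$

**Theorem 2.** *Under Assumption 1 with $\ell>0$, put $b_{N,n}=\sqrt{\beta n/n_*}$ and $b_n=\sqrt{\beta n_*/n}$. Then*
$$\mathcal D_{N,n}=2\Phi(b_{N,n}/2)-1+o(1),\qquad \mathcal D_n=2\Phi(b_n/2)-1+o(1),\tag{4}$$
$$\mathbb P(\widehat{\rm SNR}\le\overline{\rm SNR})=\Phi(b_{N,n})+o(1),\qquad \mathbb P(\widehat{\rm SNR}\le{\rm SNR}_0)=\Phi(b_n)+o(1).\tag{5}$$
*In particular, $\mathcal D_{N,n}\to0$ if and only if $n/n_*\to0$, and $\mathcal D_n\to0$ if and only if $n/n_*\to\infty$. Moreover,*
$$\sup_{n\ \rm admissible}\min(\mathcal D_{N,n},\mathcal D_n)\longrightarrow2\Phi\big(\tfrac12\sqrt{1-\rho}\big)-1.\tag{6}$$

*Proof.* See Appendix B.

By (5), the failures come from the centerings, so no other variance formula can repair them. The lower bounds also hold in total variation, which dominates the KS distance. Finally, $\ell$ can be arbitrarily small at a given $N$. Hence no growth condition on $n$ in terms of $N$ alone validates the large-$n$ CLT over the whole model.

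**Corollary 1.** *Consider (1) with $\mathbf s_0=\mathbf a(\theta_0)$, fixed $\rho\in(0,1)$, fixed positive powers, and fixed angles $\theta_0,\dots,\theta_q$ that are distinct modulo 1. Assumption 1 holds for admissible $n$. Along the sizes $N$ with $\chi_N>0$,*
$$n_*\sim\frac{((1-\rho)N)^5}{2\rho^2\chi_N},\qquad \chi_N=\sum_{j=1}^q\frac{\sigma_0^2}{\sigma_j^2}\,\frac{\sin^2\pi N(\theta_j-\theta_0)}{\sin^2\pi(\theta_j-\theta_0)}.$$
*The sequence $\chi_N$ is bounded, and $\max(\chi_N,\chi_{N+1})\ge\sigma_0^2/(4\sigma_1^2)$. Along sizes for which $\chi_N$ stays away from zero, $\mathcal D_{N,n}\to0$ if and only if $n=o(N^5)$, and $\mathcal D_n\to0$ if and only if $n/N^5\to\infty$.*

*Proof.* See Appendix B.

## IV. Numerical Illustration

The following values are evaluations of the limiting formulas, not simulations. At $n\sim n_*$, Appendix B shows that both statistics converge to $\mathcal N(-\sqrt\beta,1)$. The last column gives the true probability of falling below a threshold designed for 5% outage with either approximation.

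| $\rho$ | limit of $n_*\chi_N/N^5$ | KS error at $n_*$ | true outage at $n_*$ |
|---|---|---|---|
| 0.1 | 29.5 | 0.365 | 24% |
| 0.5 | 0.0625 | 0.276 | 17% |
| 0.9 | $6.2\times10^{-6}$ | 0.126 | 9% |

The threshold falls steeply with $\rho$. This agrees qualitatively with the simulations of [1], where the large-$(N,n)$ approximation was better at $\rho=0.1$ and the large-$n$ one at $\rho=0.9$. Our results make no quantitative claim at $N=4$.

## V. Conclusion

Under Assumption 1, the two CLTs of [1] hold on opposite sides of one explicit sample size, and neither holds at that size. Multiplying the large-$n$ centering by $1-(1-\rho)^2N/n$ and using the large-$(N,n)$ variance closes the gap. Growing $q$, varying $\rho$, and interferers with $N\ell\not\to0$ are not covered.

## Appendix A: Proof of Theorem 1

It suffices to argue along subsequences on which $c\to c_0$ and either $n\le N^6$ throughout or $n>N^6$ throughout. The constants $C,\kappa>0$ depend only on $\rho,q,\varepsilon_0$.

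By scale invariance, take $\sigma_0=1$. Choose an eigenbasis of $\boldsymbol\Sigma$ whose first $q$ vectors span the interference subspace and whose last vector $\mathbf u$ satisfies $\mathbf v=\boldsymbol\Pi\mathbf v+\sqrt{1-\ell}\,\mathbf u$. Put
$$\mathbf B=\rho\boldsymbol\Sigma^{-1},\qquad \mathbf G=\boldsymbol\Sigma^{-1/2}\widehat{\mathbf C}\boldsymbol\Sigma^{-1/2},\qquad \mathbf D=\boldsymbol\Sigma^{1/2}\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma^{1/2}.$$
These satisfy
$$\mathbf G=\frac mn\sum_i\frac{\mathbf w_i\mathbf w_i^*}{\mathbf w_i^*\mathbf G^{-1}\mathbf w_i}+\mathbf B,\qquad \mathbf D^{-1}=m\,\mathbb E\frac{\mathbf w\mathbf w^*}{\mathbf w^*\mathbf D\mathbf w}+\mathbf B.\tag{7}$$
By uniqueness and unitary invariance, $\mathbf D=\operatorname{diag}(d_j)$ with $d_{q+1}=\dots=d_N$. Write also $\mathbf P=\operatorname{diag}(p_j)$. For $\mathbf R\succ0$, define
$$\mathcal E(\mathbf R)=\Big\|\frac{\mathbf R\mathbf v}{\mathbf v^*\mathbf R\mathbf v}-\mathbf v\Big\|^2=\frac{\mathbf v^*\mathbf R^2\mathbf v}{(\mathbf v^*\mathbf R\mathbf v)^2}-1.$$
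Then
$$\frac{\widehat{\rm SNR}}{{\rm SNR}_{\rm opt}}=\frac1{1+\mathcal E(\mathbf G^{-1})},\quad \frac{{\rm SNR}_0}{{\rm SNR}_{\rm opt}}=\frac1{1+\mathcal E(\mathbf D)},\quad \frac{\overline{\rm SNR}}{{\rm SNR}_{\rm opt}}=\frac{1-\pi_2}{1+\mathcal E(\mathbf P)}.\tag{8}$$

### 1) First ingredient: deterministic expansions

**Lemma 1.** *We have $d_N=1+O(1/N)$, $d_j\to1/\beta$ for $j\le q$, and $\pi_j=c\beta^j+O(1/n)$ for each fixed $j\ge1$. Moreover,*
$$\mathcal E(\mathbf D)\sim L,\qquad \mathcal E(\mathbf D)-\mathcal E(\mathbf P)\sim\frac{2L}{\beta N},\qquad \sigma_{N,n}^2\sim{\rm SNR}_{\rm opt}^2(V+2L).$$

*Proof.* Let $\Gamma=\mathbf w^*\mathbf D\mathbf w$. The diagonal of (7) reads
$$1=m\,d_j\,\mathbb E[|w_j|^2/\Gamma]+\rho d_j/\lambda_j.\tag{9}$$
Summing over $j$ gives $\sum_jd_j/\lambda_j=N$.

Let $r=\max_{j\le q}d_j/d_N$. At a maximizing index, (9) gives
$$1\ge m\,\mathbb E\frac{r|w_1|^2}{r\|\boldsymbol\Pi\mathbf w\|^2+\|(\mathbf I-\boldsymbol\Pi)\mathbf w\|^2}.$$
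The right side increases with $r$, and at $r=2/\beta$ it tends to 2. Hence $r<2/\beta$ for large $N$. Since $\lambda_q\to\infty$, it follows that $d_N=1+q/N+o(1/N)$ and $T:=\operatorname{tr}\mathbf D=N+O(1)$.

Weighting an exponential variable by its own value adds an independent exponential variable. Thus $\mathbb E[|w_j|^2/\Gamma]=\mathbb E[(\Gamma+d_j|w'|^2)^{-1}]$, with $w'$ an independent $\mathcal{CN}(0,1)$ variable. Expand the reciprocal about the mean $T+d_j$. The third central moment is $O(N)$, and the fourth-order remainder has relative size $O(N^{-2})$ by Cauchy–Schwarz. So
$$\mathbb E[|w_j|^2/\Gamma]=\frac{1+\operatorname{tr}\mathbf D^2/T^2+O(N^{-2})}{T+d_j}.$$
Define $t_0$ by $\rho/t_0=m\,\mathbb E[|w_N|^2/\Gamma]=\beta+O(1/N)$. For $j\le q$, (9) and the definition of $\mathbf P$ give
$$\frac{d_j}{d_N}=\frac{1+t_0}{1+t_0/\lambda_j-(d_j-d_N)/N+O(N^{-2})},\qquad \frac{p_j}{p_N}=\frac{1+t}{1+t/\lambda_j}.$$

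By (9) with $j=N$, $t_0/(1+t_0)=\rho d_N$. The identity $\sum_j(1-p_j)=\rho N$ shows that $t$ is bounded, and then that $t/(1+t)=\rho(1+q/N+o(1/N))$. Therefore $t-t_0=o(1/N)$, and both tend to $\rho/\beta$. Consequently $p_N=\beta+O(1/N)$, $p_j\to1$, $d_j\to1/\beta$, and
$$\frac{d_j}{d_N}-\frac{p_j}{p_N}\sim\frac{\rho}{\beta^2N}\qquad(j\le q).\tag{10}$$
The estimate of $\pi_j$ follows.

For $\mathbf R=\operatorname{diag}(r_1,\dots,r_q,1,\dots,1)$ with bounded $r_j$, direct calculation gives
$$\mathcal E(\mathbf R)=\sum_{j\le q}|v_j|^2(r_j-1)^2+O(\ell^2),\qquad \frac{\partial\mathcal E}{\partial r_j}=|v_j|^2\big(2(r_j-1)+O(\ell)\big).$$
Together with (10) and the scale invariance of $\mathcal E$, this proves both statements on $\mathcal E$.

Finally, put $r_j=p_j/p_N$, so that $\mu_l=p_N^l\big(1+\sum_{j\le q}|v_j|^2(r_j^l-1)\big)$. Substitution gives $\mathcal T=O(\ell)$ and
$$4\mathcal S=2\sum_{j\le q}|v_j|^2p_j^2(r_j-1)^2+O(\ell^2)\sim2L.$$
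The first three terms of (3) sum to $V+O(1/n)$. As $V\asymp c$, the errors $O(1/n)$ and $O(c\ell)$ are $o(V)$. ∎

### 2) Second ingredient: stability of the weights

The next lemma is a quantitative form of the monotonicity argument of [12], [6]. Given nonzero $\mathbf A_i\succeq0$, a matrix $\mathbf B\succ0$ and positive weights $f=(f_i)$, let
$$\mathbf G(f)=\mathbf B+\frac1n\sum_if_i\mathbf A_i,\qquad T_i(f)=\frac m{\operatorname{tr}\mathbf A_i\mathbf G(f)^{-1}}.$$

**Lemma 2.** *Suppose that $\mathbf R=\mathbf G(f)^{-1}$ satisfies, for all $i$,*
$$\Big|\frac{f_i}m\operatorname{tr}\mathbf A_i\mathbf R-1\Big|\le\varepsilon,\qquad \frac{f_i}m\operatorname{tr}\mathbf A_i\mathbf R\mathbf B\mathbf R\ge\kappa>\varepsilon.\tag{11}$$
*Then $T$ has a unique positive fixed point $\hat f$, and $1-\varepsilon/\kappa\le\hat f_i/f_i\le(1-\varepsilon/\kappa)^{-1}$.*

We call $\varepsilon$ the *residual* and $\kappa$ the *margin* of the trial weights $f$.

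*Proof.* For $s>0$,
$$\frac{sf_i}{T_i(sf)}=\frac{f_i}m\operatorname{tr}\mathbf A_i\big(\mathbf G(f)+(1/s-1)\mathbf B\big)^{-1}.$$
Since $0\preceq\mathbf R^{1/2}\mathbf B\mathbf R^{1/2}\preceq\mathbf I$, the inverse on the right is at least $\mathbf R+(1-1/s)\mathbf R\mathbf B\mathbf R$ for $s\ge1$. It is at most $\mathbf R-(1-s)\mathbf R\mathbf B\mathbf R$ for $s\le1$.

With $s=1-\varepsilon/\kappa$, this gives $T(sf)\ge sf$ and $T(f/s)\le f/s$. The map $T$ is continuous and increasing, so its iterates from $sf$ converge to a fixed point between these bounds.

For uniqueness, note that $T(sf)<sT(f)$ whenever $s>1$. If two fixed points had $s=\max_i\hat f_i/\check f_i>1$, then $\hat f\le T(s\check f)<s\check f$, a contradiction. ∎

### 3) Third ingredient: a Gaussian representation

Split $\mathbf w_i$ into its first $N-1$ coordinates $\mathbf y_i$ and its last coordinate $g_i$. Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]$, and let $\bar{\mathbf g}=(\bar g_i)_i$ be the vector of conjugates. Write
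$$\mathbf G=\begin{pmatrix}\mathbf H&\mathbf h\\\mathbf h^*&G_{NN}\end{pmatrix},\qquad \boldsymbol\eta=\mathbf H^{-1}\mathbf h.$$
The leading $(N-1)\times(N-1)$ blocks of $\mathbf B$ and $\mathbf D$ are $\mathbf B'$ and $\mathbf D'$.

For a sample covariance matrix, $\boldsymbol\eta$ is conditionally Gaussian given $\mathbf Y$, which underlies the law of [2]. For the RTE, the weights depend on $\bar{\mathbf g}$. We remove this dependence by leaving out one coordinate, an idea used for robust regression in [13].

**Lemma 3.** *We have $\|\mathbf G^{-1}\|=O_P(1)$ and $\|\mathbf G-\mathbf D^{-1}\|=O_P(\sqrt c)$. There is a matrix $\mathbf M$, depending only on $\mathbf Y$, such that*
$$\|\boldsymbol\eta-\mathbf M\bar{\mathbf g}\|=o_P(n^{-1/2}).\tag{12}$$
*The matrix $\boldsymbol\Omega=n\mathbf M\mathbf M^*$ satisfies*
$$\|\boldsymbol\Omega\|=O_P(1),\quad \operatorname{tr}\boldsymbol\Omega=\frac{N\beta^2}k+o_P(\sqrt N),\quad \frac{\operatorname{tr}\boldsymbol\Omega^2}N=\frac V{ck^4}+o_P(1).\tag{13}$$
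*If $c_0=0$, the leading $q\times q$ block of $\boldsymbol\Omega$ tends to $\mathbf I_q$ in probability.*

Both cases of the proof use the weights $\tilde f_i=m/\mathbf w_i^*\mathbf D\mathbf w_i$ and the matrix
$$\widetilde{\mathbf G}=\mathbf B+\frac1n\sum_i\tilde f_i\mathbf w_i\mathbf w_i^*,$$
whose mean is $\mathbf D^{-1}$. The vectors $\tilde f_i^{1/2}\mathbf w_i$ are bounded multiples of uniform vectors on the sphere of radius $\sqrt N$, so they are uniformly sub-Gaussian. The second-moment matrix of such vectors is estimated with spectral error $O_P(\sqrt c+c)$ [14, Theorem 5.39 and Remark 5.40]. Hence
$$\|\widetilde{\mathbf G}-\mathbf D^{-1}\|=O_P(\sqrt c).\tag{14}$$

**Proof for $n\le N^6$.** Write $X\prec x$, or $X=O_\prec(x)$, if for some $C$ we have $|X|\le x\log^CN$ with probability tending to one, simultaneously over the sample index $i$. For vectors and matrices this refers to the norm.

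Let $\mathbf W=[\mathbf w_1,\dots,\mathbf w_n]$. Its entries are $\prec1$. With probability tending to one, $\|\mathbf W\|\le C\sqrt n$, all $\|\mathbf w_i\|^2$ lie in $[N/2,2N]$, and the first $q$ rows of $\mathbf W$ have smallest singular value at least $\sqrt n/2$.

We apply Lemma 2 to three systems, all with the same $m$:

1. $\mathbf A_i=\mathbf y_i\mathbf y_i^*$, with $\mathbf B'$ in place of $\mathbf B$;
2. $\mathbf A_i=\mathbf y_i\mathbf y_i^*\oplus|g_i|^2$;
3. $\mathbf A_i=\mathbf w_i\mathbf w_i^*$.

Call their fixed points $f^{(1)},f^{(2)},f^{(3)}$. Where one does not exist, set it equal to the constant $f_0=\beta/(1-\beta c)$. Then $f^{(1)}$ depends only on $\mathbf Y$, and $f^{(2)}$ only on $\mathbf Y$ and the moduli $|g_i|$. From now on $\mathbf G(f)$ refers to system 3, so that $\mathbf G=\mathbf G(f^{(3)})$. Its leading block is $\mathbf H(f)$, and
$$\boldsymbol\eta(f)=\mathbf M(f)\bar{\mathbf g},\qquad \mathbf M(f)=n^{-1}\mathbf H(f)^{-1}\mathbf Y\operatorname{diag}(f).$$

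Suppose $\|f-f_0\|_\infty\le f_0/2$. For a unit vector $\mathbf z$,
$$\mathbf z^*\mathbf G(f)\mathbf z\ge\frac{f_0}{2n}\|\mathbf W^*\mathbf z\|^2+\rho\|(\mathbf I-\boldsymbol\Pi)\mathbf z\|^2,\qquad \frac{\|\mathbf W^*\mathbf z\|}{\sqrt n}\ge\frac{\|\boldsymbol\Pi\mathbf z\|}2-C\|(\mathbf I-\boldsymbol\Pi)\mathbf z\|.$$
Thus $C^{-1}\mathbf I\preceq\mathbf G(f)\preceq C\mathbf I$, and the same holds for its diagonal blocks. On this set of weights, $\mathbf H(f)^{-1}$ and $\sqrt n\,\mathbf M(f)$ are therefore bounded and $C$-Lipschitz from $\|\cdot\|_\infty$ to the spectral norm.

*Step 1: constant weights.* Let $\mathbf S=\mathbf Y\mathbf Y^*/n$, $\psi(z)=(N-1)^{-1}\operatorname{tr}(f_0\mathbf S+z\mathbf I)^{-1}$ and $c'=(N-1)/n$. Gaussian integration by parts gives
$$\mathbb E[1-z\psi]=f_0\,\mathbb E[\psi(1-c'+c'z\psi)].\tag{15}$$
By the Gaussian Poincaré inequality, $\psi(\rho)$ and $\psi'(\rho)$ have variance $O(1/(nN))$.

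At $z=\rho$, (15) becomes $(\mathbb E\psi-1)(1+f_0c\rho\,\mathbb E\psi)=O(1/N)$. Its derivative then gives $-(1+f_0c\rho)\mathbb E\psi'=1+f_0c+O(1/N)$. Hence
$$\psi(\rho)=1+O_P(1/N),\qquad -\psi'(\rho)=1/k+O_P(1/N).$$
The matrix $\mathbf R_0=\mathbf H(f_0)^{-1}$ differs from $(f_0\mathbf S+\rho\mathbf I)^{-1}$ by a bounded matrix of rank at most $q$. Up to errors $O_P(1)$, we obtain
$$\operatorname{tr}\mathbf B'\mathbf R_0=\rho N,\quad f_0\operatorname{tr}\mathbf S\mathbf R_0=m,\quad f_0^2\operatorname{tr}\mathbf S\mathbf R_0^2=\frac{N\beta^2}k,\quad f_0^2\operatorname{tr}\mathbf S\mathbf R_0\mathbf B'\mathbf R_0=\frac{\rho N\beta^2}k.\tag{16}$$

Let $\boldsymbol\Psi$ be a bounded Hermitian matrix depending only on $\mathbf S$. Right multiplication of $\mathbf Y$ by an independent Haar unitary preserves $\mathbf S$ and the law of $\mathbf Y$. So $\mathbf y_i$ may be replaced by $\mathbf Y\boldsymbol\zeta$, with $\boldsymbol\zeta$ uniform on the unit sphere of $\mathbb C^n$. Since $\|\mathbf Y^*\boldsymbol\Psi\mathbf Y\|_F\le Cn\sqrt N$, the Hanson–Wright inequality and a union bound give
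$$\mathbf y_i^*\boldsymbol\Psi\mathbf y_i=\operatorname{tr}\mathbf S\boldsymbol\Psi+O_\prec(\sqrt N).\tag{17}$$

By (16) and (17), the constant weights have residual $\prec N^{-1/2}$ in system 1, and margin bounded below. Therefore
$$\|f^{(1)}-f_0\|_\infty\prec N^{-1/2}.$$
By the Lipschitz bound, the margin in system 1 stays bounded below for all weights within $o(1)$ of $f_0$.

*Step 2: the matrix $\boldsymbol\Omega$.* Take $\mathbf M=\mathbf M(f^{(1)})$. Let $\mathbf X=\mathbf H(f^{(1)})-\mathbf H(f_0)$, and let $\epsilon$ be the average of the numbers $f_i^{(1)}-f_0$. Then $\mathbf X\prec N^{-1/2}$, and (17) gives
$$\operatorname{tr}\mathbf X\boldsymbol\Psi=\epsilon\operatorname{tr}\mathbf S\boldsymbol\Psi+O_\prec(1).\tag{18}$$

Summing the fixed-point equations over $i$ yields the exact identity $\operatorname{tr}\mathbf B'\mathbf H(f^{(1)})^{-1}=N-1-m$. Insert
$$\mathbf H(f^{(1)})^{-1}=\mathbf R_0-\mathbf R_0\mathbf X\mathbf R_0+O_\prec(1/N).$$
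By (16), $\operatorname{tr}\mathbf X\mathbf R_0\mathbf B'\mathbf R_0\prec1$. Now (18) and the last identity in (16) force $\epsilon\prec1/N$. Hence $\operatorname{tr}\mathbf X\boldsymbol\Psi\prec1$ for each $\boldsymbol\Psi$ as above.

We have
$$\boldsymbol\Omega=\mathbf H(f^{(1)})^{-1}\big(f_0^2\mathbf S+2f_0\mathbf X+O_\prec(1/N)\big)\mathbf H(f^{(1)})^{-1}.$$
In its trace, the terms linear in $\mathbf X$ have the form $\operatorname{tr}\mathbf X\boldsymbol\Psi$. So $\operatorname{tr}\boldsymbol\Omega=N\beta^2/k+O_\prec(1)$ by (16).

Also $\boldsymbol\Omega=f_0^2\mathbf R_0\mathbf S\mathbf R_0+o_P(1)$ in norm. If $c_0=0$, this equals $\beta^2(\beta\mathbf I+\mathbf B')^{-2}+o_P(1)$, whose leading $q\times q$ block tends to $\mathbf I_q$.

It remains to compute $\operatorname{tr}\boldsymbol\Omega^2$. Let $F$ be the Marchenko–Pastur law of ratio $c_0$, which is the point mass at 1 if $c_0=0$. Put $\varphi(\alpha)=\int x(x+\alpha)^{-1}dF(x)$. It satisfies $\alpha=(1-\varphi)(1-c_0\varphi)/\varphi$, and by (16) it equals $\beta$ at $\alpha=\rho(1-\beta c_0)/\beta$. With $k_0=1-\beta^2c_0$, implicit differentiation at this point gives
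$$\varphi''=2\beta^3/k_0^3,\qquad \varphi'''=-6\beta^4(1+c_0\beta^2)/k_0^5.$$
Therefore, in probability,
$$\frac{\operatorname{tr}\boldsymbol\Omega^2}N\to\int\frac{x^2\,dF(x)}{(x+\alpha)^4}=\frac{\varphi''}2+\frac{\alpha\varphi'''}6=\frac{\beta^4[(1-\beta c_0)^2+c_0\rho^2]}{k_0^5}.$$
This proves (13).

*Step 3: restoring the moduli of the $g_i$.* Use $f^{(1)}$ as trial weights in system 2. The extra block adds $f_i^{(1)}|g_i|^2/(mG_{NN}(f^{(1)}))\prec1/N$ to the residual, and it can only increase the margin. Thus
$$\|f^{(2)}-f^{(1)}\|_\infty\prec1/N.$$
Given $\mathbf Y$ and the moduli $|g_i|$, the phases of the $g_i$ are independent and uniform. Taking a second moment over them, we get
$$\|(\mathbf M(f^{(2)})-\mathbf M)\bar{\mathbf g}\|\prec\|\mathbf M(f^{(2)})-\mathbf M\|_F\prec(nN)^{-1/2}.\tag{19}$$

*Step 4: restoring the phases.* Use $f^{(2)}$ as trial weights in system 3, and write $\boldsymbol\eta_2=\boldsymbol\eta(f^{(2)})$. The same conditioning gives $\boldsymbol\eta_2\prec\sqrt c$. By Hoeffding's inequality,
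$$\mathbf y_i^*\boldsymbol\eta_2\prec\|\mathbf M(f^{(2)})^*\mathbf y_i\|\le C\sqrt c.$$
With all blocks evaluated at $f^{(2)}$, the block inverse formula reads
$$\mathbf G(f^{(2)})^{-1}\mathbf w_i=\binom{\mathbf H^{-1}\mathbf y_i}0+\frac{g_i-\boldsymbol\eta_2^*\mathbf y_i}\omega\binom{-\boldsymbol\eta_2}1,$$
where $\omega=G_{NN}-\boldsymbol\eta_2^*\mathbf H\boldsymbol\eta_2\ge C^{-1}$. The second vector is $\prec1$, so the margin is that of system 1 up to $o_P(1)$. Since $f^{(2)}$ solves system 2, the residual is
$$\max_i\frac{f_i^{(2)}}m\left|\frac{|g_i-\boldsymbol\eta_2^*\mathbf y_i|^2}\omega-\frac{|g_i|^2}{G_{NN}}\right|\prec\frac{\sqrt c}N.$$
Lemma 2 gives $\|f^{(3)}-f^{(2)}\|_\infty\prec\sqrt c/N$. By the Lipschitz bound and $\|\bar{\mathbf g}\|=O_P(\sqrt n)$,
$$\|\boldsymbol\eta-\boldsymbol\eta_2\|\prec\sqrt c/N=(nN)^{-1/2}.$$
Together with (19), this proves (12). It also shows that $\mathbf G$ and $\mathbf G^{-1}$ are bounded.

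*Step 5: the norm estimate.* If $c_0>0$, boundedness already gives $\|\mathbf G-\mathbf D^{-1}\|=O_P(\sqrt c)$. If $c_0=0$, use $\tilde f$ as trial weights in system 3. By (14), the residual is $O_P(\sqrt c)$, and the margin is
$$\min_i\frac{\mathbf w_i^*\mathbf D\mathbf B\mathbf D\mathbf w_i}{\mathbf w_i^*\mathbf D\mathbf w_i}+o_P(1)=\rho+o_P(1).$$
Lemma 2 gives $\|\mathbf G-\widetilde{\mathbf G}\|=O_P(\sqrt c)$, and (14) completes this case.

**Proof for $n>N^6$.** Here linearization suffices. Let $\widetilde{\boldsymbol\Delta}=\widetilde{\mathbf G}-\mathbf D^{-1}$. For small Hermitian $\boldsymbol\Delta$, equation (7) for the matrix $\mathbf D^{-1}+\boldsymbol\Delta$ reads
$$\boldsymbol\Delta=\widetilde{\boldsymbol\Delta}+\widehat{\mathcal L}\boldsymbol\Delta+O(N\|\boldsymbol\Delta\|^2),\qquad \widehat{\mathcal L}\boldsymbol\Delta=\frac mn\sum_i\frac{\mathbf w_i^*\mathbf D\boldsymbol\Delta\mathbf D\mathbf w_i}{(\mathbf w_i^*\mathbf D\mathbf w_i)^2}\mathbf w_i\mathbf w_i^*.\tag{20}$$
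Let $\mathcal L=\mathbb E\widehat{\mathcal L}$. The map $\widehat{\mathcal L}$ is an average of independent maps of Hilbert–Schmidt norm $O(N)$. Hence, uniformly in $\boldsymbol\Delta$,
$$\|(\widehat{\mathcal L}-\mathcal L)\boldsymbol\Delta\|\le O_P(N^{3/2}n^{-1/2})\|\boldsymbol\Delta\|.$$

We claim that $(\mathrm{Id}-\mathcal L)^{-1}$ is bounded for the spectral norm. Conjugation by $\mathbf D^{1/2}$ turns $\mathcal L$ into the order-preserving map
$$\mathcal K\mathbf Z=m\,\mathbb E[(\boldsymbol\zeta^*\mathbf Z\boldsymbol\zeta)\boldsymbol\zeta\boldsymbol\zeta^*],\qquad \boldsymbol\zeta=\mathbf D^{1/2}\mathbf w/\|\mathbf D^{1/2}\mathbf w\|.$$
By (7), $\mathcal K\mathbf I=\mathbf I-\mathbf D\mathbf B$. The matrix $\mathcal K(\mathbf D\mathbf B)$ is diagonal. By Lemma 1, its entries are at least
$$C^{-1}m\,\mathbb E\big[|w_j|^2\|(\mathbf I-\boldsymbol\Pi)\mathbf w\|^2/\|\mathbf w\|^4\big]\ge\kappa.$$
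Thus $\mathcal K^2\mathbf I\preceq(1-\kappa)\mathbf I$. On Hermitian matrices, $\|\mathcal K\|\le1$ and $\|\mathcal K^2\|\le1-\kappa$, which proves the claim.

Subtract $\mathcal L\boldsymbol\Delta$ from both sides of (20) and apply $(\mathrm{Id}-\mathcal L)^{-1}$. By (14), with probability tending to one, the resulting right side maps a ball of radius $C\|\widetilde{\boldsymbol\Delta}\|$ into itself. Brouwer's theorem gives a solution in this ball, and by uniqueness it is $\boldsymbol\Delta=\mathbf G-\mathbf D^{-1}$. Therefore
$$\|\boldsymbol\Delta\|=O_P(\sqrt c),\qquad \boldsymbol\Delta-\mathcal L\boldsymbol\Delta=\widetilde{\boldsymbol\Delta}+O_P(N^2/n).$$

For $j<N$, phase symmetry gives
$$(\mathcal L\boldsymbol\Delta)_{jN}=m\,d_jd_N\,\mathbb E[|w_j|^2|w_N|^2/\Gamma^2]\,\Delta_{jN}=O(1/N)\Delta_{jN}.$$
Since also $\mathbf H^{-1}=\mathbf D'+O_P(\sqrt c)$,
$$\boldsymbol\eta=\frac mn\sum_i\frac{\mathbf D'\mathbf y_i\bar g_i}{\mathbf w_i^*\mathbf D\mathbf w_i}+O_P\Big(\frac{\sqrt c}N+\frac{N^2}n\Big).$$
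The remainder is $o_P(n^{-1/2})$. Replacing each denominator by $\mathbf y_i^*\mathbf D'\mathbf y_i$ changes the sum by a sum of independent centered vectors, with total second moment $O(1/(nN))$. This proves (12) with
$$\mathbf M=\frac mn\mathbf D'\mathbf Y\operatorname{diag}\big(1/\mathbf y_i^*\mathbf D'\mathbf y_i\big).$$
The matrix $\mathbb E\boldsymbol\Omega$ is diagonal with entries $\beta^2d_j^2(1+O(1/N))$, and $\mathbb E\|\boldsymbol\Omega-\mathbb E\boldsymbol\Omega\|_F^2=O(N^2/n)$. Since $c\le N^{-5}$, Lemma 1 now gives (13) and the statement on the leading block. ∎

### 4) Fluctuations of the SNR

Put $\varsigma=\sqrt N/n+\sqrt{\ell/n}$, so that $\varsigma^2\asymp(V+2L)/n$. Let $\mathbf R=\mathbf G^{-1}$, and extend $\boldsymbol\eta$, $\mathbf M$ and $\boldsymbol\Omega$ by zeros to dimension $N$. The block inverse formula and Lemma 3 give
$$\mathbf R\mathbf u=R_{NN}(\mathbf u-\boldsymbol\eta),\qquad \|\boldsymbol\eta\|=O_P(\sqrt c),\qquad \mathbf R/R_{NN}=\mathbf D/d_N+O_P(\sqrt c).$$
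The vector $\mathbf e=(\mathbf D/d_N-\mathbf I)\mathbf v$ is supported on the first $q$ coordinates, and $\|\mathbf e\|^2\sim L$. From $\mathbf v=\boldsymbol\Pi\mathbf v+\sqrt{1-\ell}\,\mathbf u$ we get
$$\mathbf R\mathbf v/R_{NN}=\mathbf v+\mathbf e-\boldsymbol\eta+O_P(\sqrt{c\ell}).$$
Since $\mathbf v^*\mathbf e=O(\ell)$ and $\mathbf v^*\boldsymbol\eta=O_P(\sqrt{c\ell})$,
$$\frac{\mathbf R\mathbf v}{\mathbf v^*\mathbf R\mathbf v}-\mathbf v=\Big(\frac{\mathbf D\mathbf v}{\mathbf v^*\mathbf D\mathbf v}-\mathbf v\Big)-\boldsymbol\eta+O_P(\sqrt{c\ell}).$$
The vector in parentheses is $\mathbf e+O(\ell)$. Taking squared norms,
$$\mathcal E(\mathbf R)=\mathcal E(\mathbf D)+\|\boldsymbol\eta\|^2-2\Re\,\mathbf e^*\boldsymbol\eta+O_P(c\sqrt\ell+\ell\sqrt c).$$
The remainder has order $\sqrt{N\ell}\,\varsigma=o(\varsigma)$. By (12) and (13),
$$\mathcal E(\mathbf R)=\mathcal E(\mathbf D)+\frac{\beta^2c}k+\Xi+o_P(\varsigma),\qquad \Xi=\|\mathbf M\bar{\mathbf g}\|^2-\frac{\operatorname{tr}\boldsymbol\Omega}n-2\Re\,\mathbf e^*\mathbf M\bar{\mathbf g}.$$

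Condition on $\mathbf Y$. The variance of $\Xi$ is
$$\frac{\operatorname{tr}\boldsymbol\Omega^2}{n^2}+\frac{2\mathbf e^*\boldsymbol\Omega\mathbf e}n=\frac{V/k^4+2L}n(1+o_P(1)).$$
For $c_0=0$ this uses the leading block of $\boldsymbol\Omega$. For $c_0>0$, both $\mathbf e^*\boldsymbol\Omega\mathbf e$ and $L$ are negligible against $V$.

Let $\alpha_j$ be the eigenvalues of $\boldsymbol\Omega/n$, and let $e_j'$ be the coordinates of $\mathbf e$ in the corresponding eigenbasis. The conditional characteristic function of $\Xi$ is
$$\prod_j\frac{e^{-\jmath s\alpha_j}}{1-\jmath s\alpha_j}\exp\Big(-\frac{s^2\alpha_j|e_j'|^2}{1-\jmath s\alpha_j}\Big).$$
As $\max_j\alpha_j=O_P(1/n)=o_P(\varsigma)$, expanding its logarithm shows that the standardized $\Xi$ tends to $\mathcal N(0,1)$.

Finally, $1+\beta^2c/k=1/k$, so (8) gives
$$\frac{\widehat{\rm SNR}}{{\rm SNR}_{\rm opt}}=\frac k{1+k\mathcal E(\mathbf D)}-k^2\Xi+o_P(\varsigma).$$
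The first term equals $k\,{\rm SNR}_0/{\rm SNR}_{\rm opt}+O(c\ell)$, and $c\ell=o(\varsigma)$. Also $V+2k^4L\sim V+2L$, because $(1-k^4)L=O(c\ell)$. Lemma 1 completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

### 1) The two biases

Let $Z_N$ be the statistic in Theorem 1. Put
$$\nu=n/n_*,\qquad \vartheta=\sqrt{2L/(V+2L)}.$$
Since $n_*=\beta^3N^2/(2L)$, we have $2nL=\beta^3N^2\nu$ and $V/L\asymp1/(N\nu)$.

By (8) and Lemma 1,
$$\frac{\overline{\rm SNR}-k\,{\rm SNR}_0}{{\rm SNR}_{\rm opt}}=(1+o(1))\frac{2kL}{\beta N}+O(1/n),\qquad \frac{{\rm SNR}_0-k\,{\rm SNR}_0}{{\rm SNR}_{\rm opt}}\sim\frac{\beta^2N}n.$$
Divide by $\sqrt{(V+2L)/n}$. The term $O(1/n)$ becomes $O(N^{-1/2})$, and we obtain
$$Q_{N,n}=Z_N-(1+o(1))\,k\vartheta\sqrt{\beta\nu}+o(1),\tag{21}$$
$$\frac{\sqrt n(\widehat{\rm SNR}-{\rm SNR}_0)}{\sigma_{N,n}}=Z_N-(1+o(1))\,\vartheta\sqrt{\beta/\nu}.\tag{22}$$

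### 2) The large-$n$ variance

For each $N$, choose $n\ge Nn_*$ so large that the law of
$$\frac{\sqrt n(\widehat{\rm SNR}-{\rm SNR}_0)}{{\rm SNR}_{\rm opt}\sqrt{2L}}$$
is within Lévy distance $1/N$ of its fixed-$N$ limit $\mathcal N\big(0,\sigma_n^2/(2L\,{\rm SNR}_{\rm opt}^2)\big)$. Along this sequence $\nu\to\infty$ and $\vartheta\to1$. By (22), the same law tends to $\mathcal N(0,1)$. Hence
$$\sigma_n^2\sim2L\,{\rm SNR}_{\rm opt}^2.$$
As $\sigma_n$ does not depend on $n$, we have $\sigma_{N,n}/\sigma_n\sim1/\vartheta$ along every admissible sequence.

### 3) The limiting laws

Pass to a subsequence on which $\nu\to\nu_0\in[0,\infty]$.

If $\nu_0>0$, then $\vartheta\to1$. Also $k\to1$, because $n_*\gg N^3$. By (21) and (22),
$$Q_{N,n}\xrightarrow{d}\mathcal N(-\sqrt{\beta\nu_0},1),\qquad Q_n\xrightarrow{d}\mathcal N(-\sqrt{\beta/\nu_0},1).$$
For $\nu_0=\infty$, the first statement means that $Q_{N,n}\to-\infty$ in probability.

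If $\nu_0=0$, then (21) gives $Q_{N,n}\xrightarrow{d}\mathcal N(0,1)$. Moreover $\vartheta^2/\nu\asymp(\nu+1/N)^{-1}\to\infty$. Since $1/\vartheta\ge1$, (22) gives $Q_n\to-\infty$ in probability.

The KS distance between $\mathcal N(-b,1)$ and $\mathcal N(0,1)$ is $2\Phi(b/2)-1$ for $b\ge0$. This proves (4) and (5) in all cases. Finally, $\min(b_{N,n},b_n)\le\sqrt\beta$, with asymptotic equality at the admissible size $n=\lceil n_*\rceil$. This proves (6). ∎

### 4) The uniform linear array

Take $\sigma_0=1$. Let $\mathbf A=[\mathbf a(\theta_1),\dots,\mathbf a(\theta_q)]$, $\boldsymbol\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_q^2)$, $\mathbf K=\mathbf A^*\mathbf A$ and $\mathbf z=\mathbf A^*\mathbf s_0$. Since the angles are distinct, $\mathbf K=N\mathbf I+O(1)$ and $\mathbf z=O(1)$. In particular, $\lambda_q\asymp N$.

Using $\boldsymbol\Pi=\mathbf A\mathbf K^{-1}\mathbf A^*$ and $\boldsymbol\Sigma^{-1}\mathbf A=\mathbf A(\mathbf I+\boldsymbol\Lambda\mathbf K)^{-1}$, we find
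$$\mathbf s_0^*\boldsymbol\Pi\boldsymbol\Sigma^{-1}\mathbf s_0=\mathbf z^*(\mathbf K+\mathbf K\boldsymbol\Lambda\mathbf K)^{-1}\mathbf z\sim\frac{\mathbf z^*\boldsymbol\Lambda^{-1}\mathbf z}{N^2}=\frac{\chi_N}{N^2}.$$
Also $\mathbf s_0^*\boldsymbol\Sigma^{-1}\mathbf s_0\sim N$. Thus $\ell\sim\chi_N/N^3$, which gives Assumption 1 and the formula for $n_*$.

The lower bound on $\max(\chi_N,\chi_{N+1})$ follows from $|\sin x|\le|\sin Nx|+|\sin(N+1)x|$ with $x=\pi(\theta_1-\theta_0)$. The last statement of the corollary is then Theorem 2. ∎

## References

[1] K. Elkhalil, A. Kammoun, T. Y. Al-Naffouri and M.-S. Alouini, "Fluctuations of the SNR at the output of the MVDR with regularized Tyler estimators," arXiv:1605.04534, 2016.

[2] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, 1974.

[3] X. Mestre and M. A. Lagunas, "Finite sample size effect on minimum variance beamformers: optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, 2006.

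[4] F. Rubio, X. Mestre and W. Hachem, "A CLT on the SNR of diagonally loaded MVDR filters," *IEEE Trans. Signal Process.*, 2012; corrected version, arXiv:1207.6313.

[5] F. Pascal, Y. Chitour and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, 2014.

[6] R. Couillet and M. R. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, 2014.

[7] R. Couillet, A. Kammoun and F. Pascal, "Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals," arXiv:1410.0817.

[8] A. Kammoun, R. Couillet, F. Pascal and M.-S. Alouini, "Convergence and fluctuations of regularized Tyler estimators," arXiv:1504.01252.

[9] E. Romanov, G. Kur and B. Nadler, "Tyler's and Maronna's M-estimators: non-asymptotic concentration results," *J. Multivariate Anal.*, 2023.

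[10] Z. Cheng, S. Chen and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[11] S. Portnoy, "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *Ann. Statist.*, 1988.

[12] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, 2013.

[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.
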